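# How Long Must No-Regret Agents Negotiate Before Learning Is in Their Interest?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the planning mechanism of Calliess and Gordon, agents negotiate over $n$ resources by running no-regret algorithms of their own choice against changing prices, and then execute their averaged plans. An $\varepsilon$-optimal plan takes $O(\varepsilon^{-2})$ rounds. We ask how many rounds are needed if no agent may gain more than $\varepsilon$ by abandoning her learning algorithm. Over all deterministic rules for prices, averaging and payments, the least sufficient number $T$ satisfies
$$\log T=\varepsilon^{-n/(n+1)}$$
up to factors polylogarithmic in $1/\varepsilon$, for every fixed $n$. The upper bound covers all convex planning problems, and its mechanism is also approximately individually rational and free of deficit. The lower bound needs only two agents and hinge penalties.

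**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Multiagent planning, no-regret algorithms, incentive compatibility, round complexity

## 1. INTRODUCTION

In this paper, we determine the cost of incentives in no-regret negotiation. Calliess and Gordon [7] coordinate selfish planners through a narrow interface: players report resource consumptions, and adversarial agents answer with prices. A player may use any no-regret algorithm, and she never reveals the cost of a plan. In the *negotiation* version of the mechanism, the rounds are simulated and only the averaged plans are executed.

These plans approach a social optimum if everyone learns as intended. Calliess and Gordon leave open how to make it rational to do so. The natural remedy is to charge each player for the costs she imposes on the others, as in a Vickrey–Clarke–Groves (VCG) mechanism [10]. Here, however, those costs must be inferred from the proposals of learners about whom only a regret bound is known. Can this be done, and how much longer must the negotiation last?

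We show that it can always be done, and that it takes exponentially longer. After $T$ rounds, the best simultaneous guarantee on efficiency and incentives is
$$\varepsilon=(\log T)^{-1-1/n},$$
up to powers of $\log\log T$ (Theorems 4.1 and 5.4).

Two effects produce this rate. First, a learner can keep her regret small while disclosing her marginal costs at only $N=O(\log T)$ points. This leaves differences in her total cost uncertain by about $1/N$. Second, $N$ points in $n$ dimensions leave room for a path made of about $N^{1/n}$ segments on which optimal welfare is affine. Incentive compatibility permits a payment error of only about $\varepsilon$ on each such segment. Hence $\varepsilon N^{1/n}$ must be at least about $1/N$.

The matching mechanism therefore has to work with cost estimates whose errors are much larger than $\varepsilon$. It arranges these errors so that a player cannot shift them in her favor without losing as much elsewhere.

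The result concerns deterministic mechanisms that keep the interface of [7] and accept every learner with $O(\sqrt t)$ regret. Polynomially many rounds suffice if incentives need only hold in expectation, or if learners have low regret on every interval (Proposition 4.2).

## 2. PRELIMINARIES

We use two published results.

**Greedy Projection** [18] is projected subgradient descent with step sizes $1/\sqrt t$. On a compact convex set of diameter $D$, against convex losses with subgradients of norm at most $M$, its regret after any $t$ rounds is at most $(D^2/2+M^2)\sqrt t$.

**Sparse covers** [4]. For every metric space with $M\ge2$ points and every $R>0$, there is a family of clusters of diameter $O(R\log M)$ such that every closed ball of radius $R$ lies in some cluster, and every point lies in $O(\log M)$ clusters.

### 2.1 Model and Notation

There are $k\ge2$ players and $n\ge1$ resources. The private *type* of player $P_i$ consists of a finite-dimensional compact convex set $F_i$ of plans, a cost vector $c_i$, and a linear consumption map $x_i:F_i\to[0,1]^n$. Total consumption $X$ incurs a public penalty $B(X)=\sum_jB_j(X_j)$. Each $B_j:\mathbb R\to\mathbb R$ is convex, nondecreasing and 1-Lipschitz, with $B_j(0)=0$. The social cost is
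$$\sum_i c_i\cdot p_i+B\Big(\sum_i x_i(p_i)\Big).$$
Prices lie in $A=[0,1]^n$. This is the model of [7] with units normalized.

At price $a$, the loss of plan $p$ is $c_i\cdot p+a\cdot x_i(p)$. (The rebates in [7] do not depend on $p$, so they do not affect regret.) A *learner* is a deterministic rule that chooses a plan from the player's past prices and has regret at most $K\sqrt t$, for every $t$ and every price sequence. Here $K$ is any constant that is sufficiently large in terms of $n$. A player who runs a learner for her true type is *honest*.

A *mechanism* runs for at most $T$ rounds. In each round, every player proposes a feasible plan and reports its consumption. She is then quoted a price in $A$, which may be personal and may depend on all earlier reports. At the end, the reports determine, for each player, a payment $\tau_i$ and a convex combination $p_i$ of her proposals. She executes $p_i$ at total cost $c_i\cdot p_i+\tau_i$. The mechanism bears the penalty, as the adversarial agents do in [7]. All these rules are deterministic.

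DEFINITION 2.1. *A mechanism is $\varepsilon$-faithful if, for all types and all learners for those types:*

- **(E)** *the executed plan has social cost within $\varepsilon$ of the optimum;*
- **(I)** *no player can lower her total cost by more than $\varepsilon$ by unilaterally making other proposals.*

Let $T^*(\varepsilon)$ be the least $T$ for which every penalty $B$ admits an $\varepsilon$-faithful mechanism. Throughout, $\varepsilon$ is sufficiently small, $L=\log(1/\varepsilon)$, and $|\cdot|$ is the Euclidean norm. Implied constants depend only on $n$, $k$ and $K$.

## 3. THE MECHANISM

The mechanism first *surveys* each player separately. It then *negotiates* as in [7]. Finally, it *appraises* the negotiated plans. Its parameters are
$$r=\varepsilon^{1/(n+1)},\qquad Q=\lceil\Lambda L^4r^2/\varepsilon\rceil,\qquad\delta=\varepsilon^6,$$
where $\Lambda$ is a large constant. Note that $r^2\ge\varepsilon$.

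### 3.1 Prices and consumptions

Fix a player and omit her index. For $a\in A$ and $x\in\mathbb R^n$, define
$$V(a)=\min_{p\in F}\,[c\cdot p+a\cdot x(p)],\qquad\Gamma(x)=\max_{a'\in A}\,[V(a')-a'\cdot x],$$
$$G(a,x)=\Gamma(x)+a\cdot x-V(a).$$
Then $V$ is concave and $\Gamma(x(p))\le c\cdot p$. The *gap* $G$ is nonnegative and convex in each argument separately. It vanishes exactly when $x$ is a supergradient of $V|_A$ at $a$.

For a pair $z=(a,x)$, let
$$J(z)=-a\cdot x=\tfrac14\big(|a-x|^2-|a+x|^2\big).$$
Expanding the definitions gives
$$J(z-z')=G(a,x')+G(a',x)-G(z)-G(z')\ \ge\ -G(z)-G(z').\tag{1}$$

We use Minty's parametrization [12] of the pairs with zero gap. For $s\in[-1,1]^n$, put
$$a(s)=\arg\max_{a\in A}\big[V(a)-\tfrac12|a-s|^2\big],\qquad x(s)=a(s)-s,$$
and $z(s)=(a(s),x(s))$. The optimality condition says that $G(z(s))=0$. Since $|z|^2=|a-x|^2-2J(z)$, inequality (1) implies
$$|z(s)-z|^2\le|s-(a-x)|^2+2G(z).\tag{2}$$

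Given $s$ and $s'$, let $z_q=(a_q,x_q)=z\big(s+\frac qQ(s'-s)\big)$ and define
$$I(s,s')=\sum_{q=0}^{Q-1}x_q\cdot(a_{q+1}-a_q).$$

LEMMA 3.1. *$I(s,s')$ differs from $V(a(s'))-V(a(s))$ by at most $J(z(s')-z(s))/Q$.*

PROOF. The increment $V(a_{q+1})-V(a_q)$ lies between $x_{q+1}\cdot(a_{q+1}-a_q)$ and $x_q\cdot(a_{q+1}-a_q)$. The total error is therefore at most $\sum_qJ(z_{q+1}-z_q)$. With $w_q=a_q+x_q$, the Cauchy–Schwarz inequality gives
$$4\sum_qJ(z_{q+1}-z_q)=\frac{|s'-s|^2}Q-\sum_q|w_{q+1}-w_q|^2\le\frac{|s'-s|^2-|w_Q-w_0|^2}Q.$$
The right side is $4J(z_Q-z_0)/Q$. □

### 3.2 Phases

Time is divided into *phases*. A phase has a set of participants and a convex $O(1)$-Lipschitz function $b$ on $A$. The participants are quoted a common price $a_t$, chosen by a fresh copy of Greedy Projection for the rewards $a\cdot X_t-b(a)$, where $X_t$ is their total report. Other players are quoted zero. Bars and $\operatorname{avg}$ denote averages over the phase.

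A phase that starts after $t_0$ rounds lasts $\Theta(\delta^{-2}(t_0+1))$ rounds, with a sufficiently large constant.

LEMMA 3.2. *Whatever happened earlier, and whatever the other players do, every honest participant satisfies*
$$c\cdot\bar p+\operatorname{avg}_t(a_t\cdot x_t)\le V(\bar a)+\delta.\tag{3}$$
*Moreover,*
$$\operatorname{avg}_t(a_t\cdot X_t)-b(\bar a)\ge\max_{a\in A}\,[a\cdot\bar X-b(a)]-\delta.\tag{4}$$

PROOF. Let $\lambda$ be the length of the phase, and let $p$ be an optimal plan at price $\bar a$. In each earlier round, the player's loss minus that of $p$ is at least $(a_t-\bar a)\cdot(x_t-x(p))\ge-n$. Her regret to $p$ within the phase is thus at most $K\sqrt{t_0+\lambda}+nt_0\le\delta\lambda$. This gives (3). Inequality (4) follows from the regret bound of Greedy Projection and the convexity of $b$. □

We use two kinds of phase.

**Queries.** A query at $s$ has one participant and $b(a)=\frac12|a-s|^2$. If she is honest, (3) and (4) give
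$$V(\bar a)-b(\bar a)\ge\max_a\,[c\cdot\bar p+a\cdot\bar x-b(a)]-2\delta\ge\max_a\,[V(a)-b(a)]-2\delta.$$
By strong concavity, $|\bar a-a(s)|\le2\sqrt\delta$. So the *answer* $\tilde z(s)=(\bar a,\bar a-s)$ is within $O(\varepsilon^3)$ of $z(s)$.

**Negotiations.** A negotiation uses $b(a)=\max_{X\in[0,k]^n}[a\cdot X-B(X)]$. The subgradients of $B$ lie in $A$, so the maximum in (4) equals $B(\bar X)$. The *record* of participant $P_m$ is $(\bar a,\bar x_m,\kappa_m)$, where
$$\kappa_m=\delta+\bar a\cdot\bar x_m-\operatorname{avg}_t(a_t\cdot x_{m,t}).$$
The mechanism observes $\kappa_m$. If $P_m$ is honest, (3) gives
$$0\le G_m(\bar a,\bar x_m)\le c_m\cdot\bar p_m+\bar a\cdot\bar x_m-V_m(\bar a)\le\kappa_m.\tag{5}$$
Inequality (4) implies
$$[B(\bar X)+b(\bar a)-\bar a\cdot\bar X]+\sum_m\kappa_m\le(k+1)\delta.$$
If all participants are honest, the bracket and every $\kappa_m$ are nonnegative. In that case,
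$$\kappa_m\le\varepsilon,\qquad B(X')\ge B(\bar X)+\bar a\cdot(X'-\bar X)-\varepsilon\quad\text{for all }X'\in[0,k]^n.\tag{6}$$
A dishonest participant may make the others' $\kappa_m$ large by moving prices. The payments will charge her for this.

### 3.3 The survey

Let $S\subset[-1,1]^n$ be a regular grid of $O(r^{-n})$ points, with every point of the cube within distance $r$ of $S$. For $z=(a,x)\in A\times[0,1]^n$, let $u(z)$ be the grid point nearest to $a-x$, with ties broken by a fixed rule.

The mechanism begins by querying every player at every point of $S$. Players are surveyed in parallel, with personal prices that depend only on their own reports. Thus *an honest player's survey is the same whatever the others do*.

For each player, give the edge between distinct $u,v\in S$ the length
$$\max\{0,J(\tilde z(u)-\tilde z(v))\}+2r^2,$$
and let $d$ be the shortest-path metric. For any answers, this length lies between $2r^2$ and $\frac14|u-v|^2+2r^2$. Walking along the grid shows that the diameter is $O(r)$, so shortest paths have $O(1/r)$ edges. For an honest player, the length exceeds $J(z(u)-z(v))$ by an amount between $0$ and $3r^2$.

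The next lemma shows that any change of outcome with small gaps is short in $d$, even if it is long in Euclidean distance.

LEMMA 3.3. *Consider an honest player and pairs $z=(a,x)$, $z'=(a',x')$ in $A\times[0,1]^n$. If $G(a,x)$, $G(a,x')$ and $G(a',x')$ are at most $D$, then*
$$d(u(z),u(z'))=O\big(L(r^2+D)\big).$$

PROOF. Passing through $(a,x')$, it suffices to treat a segment $z_t=z_0+tv$, $t\in[0,1]$, on which only the price or only the consumption changes. Then $J(v)=0$, and $G(z_t)\le D$ by separate convexity.

Put $\sigma^2=r^2+D$, $u_t=u(z_t)$ and $w_t=z(u_t)-z_t$. By (2), $|w_t|=O(\sigma)$. Write $J(\cdot,\cdot)$ for the symmetric bilinear form of $J$. For all $t'\in[0,1]$, inequality (1) gives
$$-D\le J(z(u_t)-z_{t'})=J(w_t)+2(t-t')J(v,w_t).$$
For $t\le1/2$, the choices $t'=0$ and $t'=2t$ yield $t|J(v,w_t)|=O(\sigma^2)$. Consequently, for $t\le1/4$,
$$J(z(u_{2t})-z(u_t))=2tJ(v,w_{2t}-w_t)+J(w_{2t}-w_t)=O(\sigma^2).$$
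For $t\le r$ we have $|z(u_t)-z(u_0)|=O(\sigma)$, so $J(z(u_t)-z(u_0))=O(\sigma^2)$ as well.

Thus $u_{1/2},u_{1/4},u_{1/8},\ldots$ leads to $u_0$ along $O(L)$ edges of length $O(\sigma^2)$. The other half of the segment is symmetric. □

### 3.4 Appraisal

We now estimate $V$ with an error that varies slowly in $d$. Integrating along a single path from a root would not suffice, since nearby endpoints could have unrelated paths. We instead average a few paths, using the idea of oblivious routing by sparse covers [14].

LEMMA 3.4. *There are a root $o\in S$ and weights $\phi_u(v,w)\ge0$, determined by $d$, with the following properties.*

1. *Each $\phi_u$ has $O(L^3)$ nonzero entries and total mass $O(L)$.*
2. *For every $f:S\to\mathbb R$, $\ \sum_{v,w}\phi_u(v,w)(f(w)-f(v))=f(u)-f(o)$.*
3. *$\sum_{v,w}|\phi_u(v,w)-\phi_{u'}(v,w)|\,d(v,w)=O(L^3)\,d(u,u')$.*

PROOF. Let $R_h=2^hr^2$ for $0\le h\le H$, where $H=O(L)$ and $R_H$ is at least the diameter. Choose any root $o$. Let $\mu^u_0$ and $\mu^u_H$ be the point masses at $u$ and $o$.

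For $0<h<H$, take a sparse cover at radius $R_h$ and fix a representative of each cluster. Give the representative of cluster $Y$ the weight $\min\{R_h,d(u,S\setminus Y)\}$, and normalize to obtain a distribution $\mu^u_h$. Before normalization, the weights are 1-Lipschitz in $u$, only $O(L)$ of them are nonzero, and their sum is at least $R_h$.

It follows that, for every $h$, the distribution $\mu^u_h$ is supported on $O(L)$ points within distance $O(LR_h)$ of $u$, and
$$\|\mu^u_h-\mu^{u'}_h\|_1=O(L)\,d(u,u')/R_h.$$
Set $\phi_u(v,w)=\sum_{h<H}\mu^u_{h+1}(v)\mu^u_h(w)$. Property 1 is immediate, and property 2 telescopes. At level $h$, the product measures for $u$ and $u'$ differ by $O(L)d(u,u')/R_h$ in $\ell_1$, and both are supported on pairs with $d(v,w)=O(LR_h)$. Summing over $h$ gives property 3. □

Fix a shortest path for each ordered pair $v,w\in S$. Let $I^*(v,w)$ be the sum of $I$ over its edges, and put
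$$\hat V(u)=\sum_{v,w}\phi_u(v,w)I^*(v,w),\qquad E(u)=\hat V(u)-V(a(u)).$$
These quantities are defined with the exact points $z(\cdot)$. For an honest player, they therefore depend only on her type and her learner. By Lemma 3.1, $I^*(v,w)$ is within $d(v,w)/Q$ of $V(a(w))-V(a(v))$. Lemma 3.4 then gives
$$|E(u)-E(u')|=O(L^3)\,d(u,u')/Q.\tag{7}$$

To appraise a record $(a,x,\kappa)$, set $s=a-x$ and $u=u(a,x)$. The *appraisal* is
$$\gamma=\hat V(u)+I(u,s)-a(s)\cdot x+2\kappa,\tag{8}$$
evaluated with query answers in place of exact points. This takes $O(L^3Q/r)$ queries. For an honest player, the inexact answers change the value by $O(\varepsilon^3LQ/r)=O(\varepsilon)$.

LEMMA 3.5. *Let $(a,x,\kappa)$ and $(a',x',\kappa')$ be records of an honest player, with appraisals $\gamma$ and $\gamma'$. They may come from runs in which the other players behave differently. If $\kappa\le\varepsilon$, then*
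$$\gamma'-\gamma\ge a\cdot(x-x')-O(\varepsilon).$$

PROOF. Consider any record of this player, with $z=(a,x)$ and $s=a-x$. We have $J(z(s)-z)=-|a(s)-a|^2\le0$. By (1) and (5), this implies $0\le G(a(s),x)\le G(z)\le\kappa$. Also,
$$V(a(s))-a(s)\cdot x=\Gamma(x)-G(a(s),x),$$
and the error of $I(u,s)$ is at most $r^2/Q\le\varepsilon$. Hence
$$\Gamma(x)+E(u)+\kappa-O(\varepsilon)\le\gamma\le\Gamma(x)+E(u)+2\kappa+O(\varepsilon).$$

Apply this to both records, noting that the function $E$ is the same for both. With $D=G(a,x')+\kappa'+\varepsilon$, and using $G(a,x)\le\kappa\le\varepsilon$, we obtain
$$\gamma'-\gamma+a\cdot(x'-x)\ge D-|E(u')-E(u)|-O(\varepsilon).$$
By Lemma 3.3 and (7), $|E(u')-E(u)|=O(L^4)(r^2+D)/Q$. For large $\Lambda$, this is at most $\varepsilon(r^2+D)/r^2\le\varepsilon+D$. □

### 3.5 Payments and communication costs

After the survey, the mechanism holds a negotiation $\mathcal N_0$ among all players and, for each $i$, a negotiation $\mathcal N_i$ among all but $P_i$. It then appraises every record. For $\mathcal N\in\{\mathcal N_0,\mathcal N_i\}$, let
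$$\Phi_i(\mathcal N)=B(\bar X)+\sum_{m\ne i}\gamma_m.$$
Each player executes her averaged plan from $\mathcal N_0$ and pays
$$\tau_i=\Phi_i(\mathcal N_0)-\Phi_i(\mathcal N_i).$$

Whatever the players do, the number of phases is $O(r^{-n}+L^3Q/r)=O(L^7\varepsilon^{-n/(n+1)})$. Each phase multiplies the elapsed time, plus one, by $O(\delta^{-2})$. Therefore
$$\log T=O\big(L^8\varepsilon^{-n/(n+1)}\big).$$

## 4. DESIGN GOALS

THEOREM 4.1. *The mechanism of Section 3 is $O(\varepsilon)$-faithful. Under honest play, it is individually rational and covers the penalty, both up to $O(\varepsilon)$. In particular,*
$$\log T^*(\varepsilon)=O\big(\varepsilon^{-n/(n+1)}\log^8(1/\varepsilon)\big).$$

PROOF. We omit the bars on averages. Suppose all players other than $P_i$ are honest. Let each of $\mathcal N,\mathcal N'$ be an instance of $\mathcal N_0$ or $\mathcal N_i$, possibly from different runs, and suppose every participant of $\mathcal N$ is honest. Set $x_i=0$ when $P_i$ is absent. Adding (6) to the inequalities of Lemma 3.5 for all $m\ne i$ gives
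$$\Phi_i(\mathcal N')-\Phi_i(\mathcal N)\ge a\cdot(x_i'-x_i)-O(\varepsilon),\tag{9}$$
where $a$ is the average price in $\mathcal N$.

**Incentive compatibility.** Let primes denote a run in which $P_i$ deviates. Applying (9) to $(\mathcal N_i',\mathcal N_i)$ shows that she cannot raise the subtracted term of her payment by more than $O(\varepsilon)$. Applying it to $(\mathcal N_0,\mathcal N_0')$ then gives $\tau_i'-\tau_i\ge a\cdot(x_i'-x_i)-O(\varepsilon)$. By (5) and (6),
$$c_i\cdot p_i'+a\cdot x_i'\ge V_i(a)\ge c_i\cdot p_i+a\cdot x_i-\varepsilon.\tag{10}$$
Adding the last two inequalities shows that she gains at most $O(\varepsilon)$.

**Budget balance.** Let $a^\circ$ and $X^\circ$ be the price and total consumption in $\mathcal N_i$, and let $X$ be the total in $\mathcal N_0$. Lemma 3.5 and (6), with $\mathcal N_i$ as the reference, give
$$\tau_i\ge B(X)-B(X^\circ)-a^\circ\cdot(X-x_i-X^\circ)-O(\varepsilon)\ge B(X)-B(X-x_i)-O(\varepsilon).$$
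When $X_j>0$, convexity gives $B_j(X_j)-B_j(X_j-x_{ij})\ge(x_{ij}/X_j)B_j(X_j)$. Summing yields $\sum_i\tau_i\ge B(X)-O(\varepsilon)$. The mechanism may run a surplus.

**Individual rationality.** As in [7], the outside option is a plan that consumes nothing. Inequality (9) for $(\mathcal N_0,\mathcal N_i)$ gives $\tau_i\le a\cdot x_i+O(\varepsilon)$. So the player's total cost is at most $V_i(a)+O(\varepsilon)$, and every plan without consumption costs at least $V_i(a)$.

**Efficiency.** Inequality (10) holds for every feasible plan $p_i'$. Summing it over the players and adding (6) shows that no joint plan improves the social cost by more than $(k+1)\varepsilon$.

Rescaling $\varepsilon$ by a constant gives the bound on $T^*$. □

Two relaxations remove the exponential cost. The second uses the familiar device of an unbiased random payment [2, 5].

PROPOSITION 4.2. *For fixed $n$, $k$ and $K$, a number of rounds polynomial in $1/\varepsilon$ suffices if either*

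1. *honest players have regret at most $K\sqrt T$ on every interval of the $T$ rounds, or*
2. *the mechanism may randomize, and (I) is required only in expectation.*

PROOF. In case 1, let $P$ be the bound on the number of phases. Give every phase the same length $\lambda=\Theta(P\delta^{-2})$, and take $T=P\lambda$. With a large enough constant, $K\sqrt T\le\delta\lambda$, so Lemma 3.2 still holds.

In case 2, omit the survey, and draw $\xi$ uniformly from $[0,1]$ after the negotiations. In (8), replace $\hat V(u)+I(u,s)$ by $\frac12|x(s)|^2+s\cdot x(\xi s)$. The function $M(s)=\max_{a\in A}[V(a)-\frac12|a-s|^2]$ has gradient $x(s)$. The new expression therefore has expectation $V(a(s))-M(0)$. Lemma 3.5 holds in expectation with $E$ constant, and there are only $O(k^2)$ phases. □

## 5. A MATCHING LOWER BOUND

Take hinge penalties $B_j(X_j)=\max\{0,X_j-1\}$. Only two players are active. The others have a single plan, which consumes nothing.

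Player $P_1$ consumes $x\in[0,1]^n$ at cost $-\theta\cdot x$, where $\theta\in\Theta=[\frac14,\frac34]^n$. She runs Greedy Projection.

Player $P_2$ releases $y\in[0,1]^n$, and so consumes $\mathbf 1-y$, at a convex cost $C(y)$. This is a type in our model: her plans are pairs $(\mathbf 1-y,\zeta)$ with $C(y)\le\zeta\le\max_{[0,1]^n}C$, and her cost is $\zeta$. Up to a term independent of $y$, her loss at price $a$ is $C(y)-a\cdot y$.

For given $y$, it is socially optimal to take $x=y$. The optimal social cost is thus $-W(\theta)$, where
$$W(\theta)=\max_{y\in[0,1]^n}[\theta\cdot y-C(y)].$$

### 5.1 What a learner can conceal

The *script* is Greedy Projection for the cost $\frac12|y|^2$:
$$y_1=0,\qquad y_{t+1}=y_t+(a_t-y_t)/\sqrt t.$$
Write $\bar y_t$ for the average of its first $t$ plays. Call $C=\frac12|\cdot|^2+\eta$ *hidden by* a set $Z\subset[0,1]^n$ if
$$|\eta(y)-\eta(z)|\le\tfrac1{16}|y-z|^2\qquad\text{for all }y\in[0,1]^n,\ z\in Z.$$

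LEMMA 5.1. *Fix any $T$ prices. Suppose $Z$ contains $\bar y_t$ for every power of two $t\le T$. If $C$ is hidden by $Z$, the script has regret at most $2n\sqrt t$ for the cost $C$, at every $t\le T$.*

PROOF. Fix $t$ and a comparator $w$, and put $Y=\sum_{s\le t}|y_s-w|^2$. The script is also Greedy Projection for the linear losses with gradients $y_s-a_s$. Hence $\sum_{s\le t}(y_s-a_s)\cdot(y_s-w)\le2n\sqrt t$. Its regret to $w$ for the cost $C$ equals
$$\sum_{s\le t}(y_s-a_s)\cdot(y_s-w)-\frac Y2+\sum_{s\le t}\big(\eta(y_s)-\eta(w)\big).$$
Let $t_0$ be the power of two in $(t/2,t]$, and let $z=\bar y_{t_0}$. Jensen's inequality gives $t|z-w|^2\le2Y$. Moreover,
$$\eta(y_s)-\eta(w)\le\frac{|y_s-z|^2+|w-z|^2}{16}\le\frac{2|y_s-w|^2+3|w-z|^2}{16}.$$
The last sum in the regret is therefore at most $(2Y+6Y)/16=Y/2$. □

For an $O(1)$-Lipschitz convex cost $C$, define its *scripted learner* as follows. It follows the script until its true regret first exceeds $2n\sqrt t$, and then restarts with Greedy Projection on its true losses. Its regret is $O(\sqrt t)$ on every price sequence. The Lipschitz constants below depend only on $n$, so this is a learner when $K$ is large enough in terms of $n$.

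### 5.2 What payments must reveal

Fix an $\varepsilon$-faithful mechanism, a cost $C$, and a learner for $P_2$. Let $x(\theta)$ and $\tau(\theta)$ be the consumption and payment of an honest $P_1$ of type $\theta$. Put
$$U(\theta)=\theta\cdot x(\theta)-\tau(\theta),\qquad e=U-W.$$
Call a segment in $\Theta$ *simple* if it has length at most $\varepsilon$ or if $W$ is affine on it. The next lemma is a quantitative form of payoff equivalence [11].

LEMMA 5.2. *The values of $e$ at the ends of a simple segment differ by $O(\varepsilon L)$.*

PROOF. Type $\theta'$ can run the learner of type $\theta$, and the outcome for $\theta$ is feasible for $\theta'$. So (I) and (E) give, respectively,
$$U(\theta')\ge U(\theta)+(\theta'-\theta)\cdot x(\theta)-\varepsilon,$$
$$W(\theta')\ge W(\theta)+(\theta'-\theta)\cdot x(\theta)-\varepsilon.$$
Since $W$ is $\sqrt n$-Lipschitz, the first inequality implies $|e(\theta')-e(\theta)|\le\varepsilon+2\sqrt n|\theta'-\theta|$. This handles short segments.

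Suppose $W$ is affine between $2\theta-\theta'$ and $\theta'$, both in $\Theta$. The second inequality, applied at $2\theta-\theta'$, gives $(\theta'-\theta)\cdot x(\theta)\ge W(\theta')-W(\theta)-\varepsilon$. Hence $e(\theta')\ge e(\theta)-2\varepsilon$.

Now parametrize an affine segment by $[0,1]$. For $t\le1/4$, the preceding bound applies in both directions to the points $t$ and $2t$. After $O(L)$ halvings from the midpoint, we are within $\varepsilon$ of an endpoint. The other half is symmetric. □

### 5.3 Two indistinguishable costs

Let $\theta_0=(\frac14,\frac12,\ldots,\frac12)$ and $\theta_1=(\frac34,\frac12,\ldots,\frac12)$.

LEMMA 5.3. *Let $Z\subset[0,1]^n$ have $N$ points, including $\theta_0$ and $\theta_1$. There are convex costs $C_+$ and $C_-$, hidden by $Z$ and $O(1)$-Lipschitz on the cube, whose welfare functions $W_\pm$ satisfy:*

1. *$[W_+(\theta_1)-W_+(\theta_0)]-[W_-(\theta_1)-W_-(\theta_0)]\ge1/(800N)$;*
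2. *for each sign, $\theta_0$ and $\theta_1$ are joined by $O(N^{1/n}L)$ simple segments.*

PROOF. Let $\rho(a)=\operatorname{dist}(a,Z)$ and $\rho_\varepsilon=\max\{\rho,\varepsilon\}$.

*Choosing a path.* We first find a path in $\Theta$ from $\theta_0$ to $\theta_1$, with at most two straight legs, along which
$$\int\frac{ds}{\rho_\varepsilon}=O(N^{1/n}L).\tag{11}$$
For $n=1$, integrate the bound $1/\rho_\varepsilon(a)\le\sum_{z\in Z}1/\max\{|a-z|,\varepsilon\}$.

For $n\ge2$, pass through a uniformly random point $v\in\{\frac12\}\times[\frac14,\frac34]^{n-1}$. If $t$ is uniform in $[\lambda/2,\lambda]$, where $\lambda\le1$, the point $\theta_0+t(v-\theta_0)$ has density $O(\lambda^{-n})$. At this point $\Pr(\rho\le u)\le\min\{1,O(N(u/\lambda)^n)\}$, so
$$\mathbb E[1/\rho]=\int_0^\infty\Pr(\rho\le u)\,u^{-2}\,du=O(N^{1/n}/\lambda).$$
Each dyadic part of the leg thus contributes $O(N^{1/n})$ in expectation, and the part with $t\le\varepsilon$ contributes $O(1)$. The second leg is symmetric. Some $v$ therefore satisfies (11).

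Walk along each leg, stepping from the current point $q$ by $\rho_\varepsilon(q)/100$, or to the end of the leg if that is nearer. Since $\rho_\varepsilon$ is 1-Lipschitz, every full step contributes at least $1/101$ to (11). So there are $R=O(N^{1/n}L)$ steps.

*Separating the welfare values.* Let $Z_1$ be the set of first coordinates of points of $Z$. For $a\in\mathbb R^n$, define
$$\Psi(t)=\frac1{100}\int_0^t\operatorname{dist}(u,Z_1)\,du,\qquad g_\pm(a)=\tfrac12|a|^2\pm\Psi(a_1).$$
The derivative $\Psi'$ is $\frac1{100}$-Lipschitz and vanishes on $Z_1$. Hence $|\Psi(a_1)-\Psi(z_1)|\le|a-z|^2/200$ for $z\in Z$. Also, $g_\pm(a)$ exceeds the tangent plane of $g_\pm$ at any $q$ by an amount between $\frac14|a-q|^2$ and $|a-q|^2$.

The set $Z_1$ cuts $[\frac14,\frac34]$ into fewer than $N$ intervals. One of length $l$ contributes $l^2/400$ to the increase of $\Psi$. By Cauchy–Schwarz,
$$\Psi(\tfrac34)-\Psi(\tfrac14)\ge\frac1{1600N}.\tag{12}$$

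*Flattening along the path.* Fix a sign and omit it. For the starting point $q$ of each step, let $\ell_q$ be the tangent plane of $g$ at $q$, raised by $(\rho(q)/100)^2$. Set
$$f=\max\{g,\ \max_q\ell_q\},$$
and let $C=f^*$ be its convex conjugate.

We have $\ell_q\ge g$ within distance $\rho(q)/100$ of $q$, and $\ell_q\le g$ beyond distance $\rho(q)/50$. Wherever $\ell_q>g$, it follows that $\rho\ge\rho(q)/2$. Hence $0\le f-g\le\rho^2/2500$. In particular, $f=g$ on $Z$, and $\psi=f-\frac12|\cdot|^2$ satisfies
$$|\psi(a)-\psi(z)|\le|a-z|^2/100\qquad(a\in\mathbb R^n,\ z\in Z).$$
Taking conjugates of these upper and lower quadratic bounds on $f$ gives
$$\big|C(y)-\tfrac12|y|^2+\psi(z)\big|\le|y-z|^2/98\qquad(y\in\mathbb R^n,\ z\in Z).$$
So $C$ is hidden by $Z$. It is convex and bounded by $O(1)$ on $[-1,2]^n$, and hence $O(1)$-Lipschitz on the cube.

At a point of $\Theta$, every subgradient of $f$ is a convex combination of gradients of $g$ at points of $\Theta$. These gradients lie in $[0,1]^n$. Therefore $W=f$ on $\Theta$, and claim 1 follows from (12).

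A step with $\rho(q)<\varepsilon$ has length at most $\varepsilon$. On every other step, $f=\max_q\ell_q$. This maximum of $R$ affine functions has fewer than $R$ breakpoints on each leg. Cutting the steps at those breakpoints proves claim 2. □

THEOREM 5.4. *Every $\varepsilon$-faithful mechanism for hinge penalties has $\log T=\Omega\big((\varepsilon L^2)^{-n/(n+1)}\big)$. In particular,*
$$\log T^*(\varepsilon)=\Omega\big(\varepsilon^{-n/(n+1)}/\log^2(1/\varepsilon)\big).$$

PROOF. Run the mechanism twice, with $P_1$ of type $\theta_0$ and of type $\theta_1$, while $P_2$ reports according to the script. These runs do not depend on the cost of $P_2$. Let $Z$ consist of $\theta_0$, $\theta_1$ and the averages $\bar y_1,\bar y_2,\bar y_4,\ldots$ from both runs. Then $N=|Z|\le2\log_2T+4$.

Take $C_\pm$ from Lemma 5.3, each with its scripted learner. By Lemma 5.1, neither learner leaves the script in either run. Hence $U(\theta_0)$ and $U(\theta_1)$ are the same for both costs.

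For each sign, Lemma 5.2 and claim 2 of Lemma 5.3 give
$$\big|[U(\theta_1)-U(\theta_0)]-[W_\pm(\theta_1)-W_\pm(\theta_0)]\big|=O(\varepsilon L^2N^{1/n}).$$
Claim 1 now implies $1/N=O(\varepsilon L^2N^{1/n})$, which is the stated bound. □

## 6. RELATED WORK

The model, and the use of averaged no-regret play within a phase, are due to Calliess and Gordon [7]. Their equilibrium guarantee concerns deviations from the final plan at the final prices. It does not cover deviations during learning. Theorem 4.1 supplies that guarantee, and Theorem 5.4 bounds what any deterministic modification with the same interface can achieve.

Our payments are approximate VCG payments [10]. Parkes and Shneidman [13] study their faithful distributed implementation, and Ausubel [3] recovers them by integrating demand along price paths. These works prescribe the honest behavior, such as truthful demand reports, whereas we assume only a regret bound. For a single indivisible item, Blumrosen, Nisan and Segal [6] find a welfare loss that falls quadratically in the number of bid levels, which parallels our rate for $n=1$.

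Fadel and Segal [9] introduced the communication cost of incentives. Rubinstein et al. [15] and Dobzinski and Ron [8] construct social choice functions for which it is exponential. For welfare maximization at bounded precision, the cost is small in that model, because players can announce their utilities [9]. Our separation concerns approximate welfare maximization itself, and arises from the limited information in no-regret behavior.

The closest work on inference from learners is by Zhang, Lin, Chen and Sandholm [17]. They learn the utilities of arbitrary no-regret agents in finite games in polynomially many rounds, using payments attached to individual actions and, for several agents, signals with separate regret guarantees. They identify accumulated negative regret as an obstacle. Lemma 5.1 quantifies that obstacle when the only instruments are linear resource prices. Abdel Sadek et al. [1] prove impossibility results for passively observing a no-regret learner. Our lower bound allows prices to be chosen adaptively.

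Among the tools, Lemma 3.4 adapts the routing idea of Rozhoň et al. [14], which builds on the covers of [4]. The function $\Psi$ is a standard fooling function from the theory of numerical integration [16]. To our knowledge, neither the exponential round complexity nor the exponent $n/(n+1)$ has appeared before.

## 7. DISCUSSION

No-regret negotiation can be made approximately incentive compatible without changing what players send or prescribing their learning algorithms. For deterministic mechanisms, doing so raises the number of rounds from $O(\varepsilon^{-2})$ to $\exp(\varepsilon^{-n/(n+1)+o(1)})$, and this increase is unavoidable. A designer who needs a polynomial bound can randomize the payments or require low regret on intervals.

Several questions remain. Our bounds on $\log T^*$ differ by a polylogarithmic factor, and we have not tracked the dependence of the constants on $n$ and $k$. The survey also uses personal prices, so that no player can influence what is learned about another. We do not know whether the same exponent is attainable when all players must be quoted the same price.
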